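# A best possible deterministic online algorithm for the metric ordered cluster traveling salesman problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ordered cluster traveling salesman problem (OCTSP), a vehicle leaves a depot and serves a sequence of clusters of points, finishing each cluster before it starts the next. Distances are symmetric and satisfy the triangle inequality. We ask what can be guaranteed if each cluster is revealed only after the previous one has been served. We give a deterministic polynomial-time online algorithm whose route is at most 5/3 times as long as the best route in hindsight. No deterministic online algorithm has a smaller ratio, whatever its running time. Both results hold for tours and for paths from the depot.

If the vehicle can see $\ell\ge0$ clusters ahead, the optimal randomized ratio against an oblivious adversary lies between $1+1/(2\ell+3)$ and $1+1/(2\ell+2)$. In expected polynomial time, a randomized algorithm achieves 3/2 without lookahead, and less than 3/2 with one cluster of lookahead.

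## 1. Introduction

An instance of the ordered cluster traveling salesman problem (OCTSP) consists of a depot and disjoint clusters $C_1,\dots,C_K$ of points in a metric space. A vehicle leaves the depot, visits all of $C_1$, then all of $C_2$, and so on, and finally returns. The goal is to minimize the distance traveled. In the path version (OCTSPP) the vehicle need not return.

The clusters may be successive orders in a warehouse, or successive batches of service calls. In such settings later clusters are often unknown when earlier ones are served. We therefore study the *online* OCTSP, in which the route through $C_i$ must be fixed before $C_{i+1}$ is revealed. The vehicle has to decide where to finish a cluster without knowing where it will be sent next.

An online algorithm is *$\rho$-competitive* if on every instance its route has length at most $\rho\cdot\mathrm{OPT}$, where OPT is the optimal length with all clusters known in advance. For a randomized algorithm we take the expected length, on an instance that is fixed before the random choices are made. An algorithm has *lookahead* $\ell$ if it also sees $C_{i+1},\dots,C_{i+\ell}$, as far as they exist, when it routes $C_i$. Unless stated otherwise, $\ell=0$.

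For the offline problem, Anily, Bramel and Hertz [1] gave a 5/3-approximation algorithm running in $O(n^3)$ time on $n$ points. It adapts Christofides' heuristic [7], and it chooses all entry and exit points by a single matching over the whole instance. Better offline ratios now follow from results on the path TSP. One computes a path for every pair of endpoints in every cluster, and links these paths by a shortest path computation. With the algorithm of Zenklusen [13] this gives 3/2. With the reduction of Traub, Vygen and Zenklusen [12] it gives $\alpha+\varepsilon$ from any $\alpha$-approximation for the metric TSP. Karlin, Klein and Oveis Gharan [10] achieve $\alpha<3/2$.

To our knowledge the online problem has not been studied. It differs from the online TSP with release times [2] and from the online placement of points in an array [3]. It is closer to metrical task systems [5] and to layered graph traversal [6], where the server has to reach just one point of each set. In those problems the optimal ratio grows with the number of available points.

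In the online OCTSP, the greedy rule of finishing each cluster as cheaply as possible has ratio 2 (Remark 1), and it needs exact solutions of an NP-hard problem. A polynomial-time online algorithm thus faces two losses, one from not knowing the future and one from approximating the TSP.

In this paper we show that the optimal deterministic ratio is exactly 5/3, and that it is attained in polynomial time. So the guarantee of [1] needs no knowledge of future clusters, and the two losses do not add up. The reason is that they can be charged to different parts of the optimal route. The first is charged to the travel between clusters and to the length forced by just three points of each cluster. The second is charged to the remaining length. The same separation gives the randomized results in Section 5.

Several ingredients come from earlier work. Our rule for choosing the exit point is modeled on weighted work function algorithms [6]. The inequality in Lemma 4.3 is the one that underlies the tight span [9], which Chrobak and Larmore [8] used for server problems. Paying exactly for a forced part of a path and approximating only the excess goes back to Blum et al. [4]. We carry this out with the dynamic program of [12].

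## 2. Preliminaries

Let $C_0=\{0\}$ consist of the depot. The distance function $d$ is nonnegative and symmetric and satisfies the triangle inequality. Distinct nodes may share a location. In statements about running time, distances are rational. For a set $S$ of edges, $\mathrm{cost}(S)$ is its total length.

A return to the depot, or any other prescribed ending point, can be treated as a last cluster with one node. It is therefore enough to prove the upper bounds for paths that start at the depot and end anywhere in $C_K$.

Call a pair $(a,b)$ of nodes of a cluster $C$ *admissible* if $a\ne b$ or $|C|=1$. For such a pair let $L(a,b)$ be the length of a shortest Hamiltonian path of $C$ from $a$ to $b$. Whenever we minimize over the endpoints of a path, only admissible pairs are allowed. Define $w_0(0)=0$ and

$$w_i(y)=\min_{z\in C_{i-1},\,a\in C_i}\{w_{i-1}(z)+d(z,a)+L(a,y)\},\qquad y\in C_i .$$

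Then $\mathrm{OPT}=\min_{y\in C_K}w_K(y)$.

We next define the length forced by three points. A *tripod* of $C$ is a triple $\tau=(v_1,v_2,v_3)$ of nodes of $C$, not necessarily distinct. Its *radii* $r_1,r_2,r_3$ are determined by

$$r_j+r_{j'}=d(v_j,v_{j'})\qquad (j\ne j').$$

They are nonnegative by the triangle inequality. Its *perimeter* is $p_\tau=2(r_1+r_2+r_3)$. Its *balls* are the sets

$$B_j(t)=\{u\in C: d(u,v_j)\le t\},\qquad j=1,2,3,\quad 0\le t<r_j .$$

For $u,v\in C$ put

$$h_j(u)=\max\{0,\;r_j-d(u,v_j)\},\qquad d_\tau(u,v)=\sum_{j=1}^3|h_j(u)-h_j(v)| .$$

The function $d_\tau$ is symmetric and satisfies the triangle inequality. A set *separates* $u$ and $v$, and the edge $(u,v)$ *crosses* it, if it contains exactly one of the two nodes.

**Property 2.1.**

(a) *Every ball is a nonempty proper subset of $C$. The balls form a laminar family with at most three minimal members.*

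(b) *$d_\tau(u,v)$ is the sum over $j$ of the measure of $\{t\in[0,r_j): B_j(t)\text{ separates }u\text{ and }v\}$.*

(c) *$d_\tau(u,v)\le d(u,v)$, and $d_\tau(u,v)\le\max_{j\ne j'}d(v_j,v_{j'})$.*

(d) *$d_\tau(u,v_j)=r_j-h_j(u)+\sum_{j'\ne j}h_{j'}(u)$.*

**Proof.** Let $j\neq j'$. The ball $B_j(t)$ contains $v_j$ but not $v_{j'}$. By the triangle inequality, no node $u$ has both $d(u,v_j)<r_j$ and $d(u,v_{j'})<r_{j'}$. So balls with different indices are disjoint, while balls with the same index are nested. This proves (a), and it shows that each node $u$ has at most one positive value $h_j(u)$.

The values $t\in[0,r_j)$ with $u\in B_j(t)$ form the interval $[r_j-h_j(u),r_j)$. This gives (b).

For (c), suppose first that $h_j(u)>0$ and $h_{j'}(v)>0$ with $j\ne j'$. Then

$$d_\tau(u,v)=d(v_j,v_{j'})-d(u,v_j)-d(v,v_{j'}),$$

and both bounds hold. Otherwise $d_\tau(u,v)=|h_j(u)-h_j(v)|$ for a single index $j$, and this is at most $\min\{d(u,v),r_j\}$.

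Finally, (d) follows from $h_j(v_j)=r_j$ and $h_{j'}(v_j)=0$. ∎

For an admissible pair $(a,b)$ of $C$, define the *tripod bound*

$$\sigma(a,b)=\max_\tau\{p_\tau-d_\tau(a,b)\},$$

where $\tau$ ranges over the $|C|^3$ tripods of $C$. We will see in Lemma 4.1 that $\sigma(a,b)\le L(a,b)$.

We use the following result as a subroutine. For a path $R$, a family $\mathcal F$ of sets and an integer $k$, call a member of $\mathcal F$ *light* if at most $k$ edges of $R$ cross it. Let $R(\mathcal F,k)$ be the set of edges of $R$ that cross some light member.

**Theorem 2.2** (Traub, Vygen and Zenklusen [12]). *Suppose that the metric TSP has a polynomial-time $\alpha$-approximation algorithm, with $\alpha>1$. Fix $\beta>\alpha$ and a positive integer $k$. Given a finite metric space $C$, distinct $a,b\in C$, and a laminar family $\mathcal F$ on $C$ with at most three minimal members, one can find in polynomial time a Hamiltonian $a$–$b$ path of length at most*

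$$\beta\,\mathrm{cost}(R)-(\beta-1)\,\mathrm{cost}(R(\mathcal F,k))$$

*for every Hamiltonian $a$–$b$ path $R$.*

This is the guarantee of the dynamic program for laminar families in [12, Section 5], specialized to paths and followed by shortcutting. That program calls a $\beta$-approximation algorithm for the $\Phi$-TSP with interfaces of bounded size, which is supplied by [12, Theorem 25]. The numbering is that of the arXiv version.

## 3. The online OCTSP heuristic

After serving $C_i$, the heuristic remembers its position $x_i\in C_i$ and a function $f_i:C_i\to\mathbb R$. One may think of $\frac23f_i(y)$ as the savings that would remain if the optimal route turned out to leave $C_i$ at $y$ and the vehicle had to move there. Initially $x_0=0$ and $f_0(0)=0$.

**The online OCTSP heuristic** (when $C_i$ is revealed)

*Step 1:* For each admissible pair $(a,b)$ of $C_i$, find a tripod attaining $\sigma(a,b)$. Apply Theorem 2.2 to the family of its balls, with Christofides' heuristic ($\alpha=3/2$), $\beta=8/5$ and $k=20$. Let $P(a,b)$ be the length of the resulting path. If $|C_i|=1$, use the path of length zero.

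*Step 2:* For each $y\in C_i$ compute

$$g(y)=\min_{a\in C_i}\{d(x_{i-1},a)+P(a,y)\},$$

$$m(y)=\min_{z\in C_{i-1},\,a\in C_i}\{f_{i-1}(z)+d(z,a)+\sigma(a,y)\}.$$

*Step 3:* Choose $x_i\in C_i$ to minimize $g+\frac13m$. Serve $C_i$ along the route of length $g(x_i)$ found in Step 2, ending at $x_i$.

*Step 4:* For each $y\in C_i$ set

$$f_i(y)=\tfrac12\big(m(y)+m(x_i)-3\,d(x_i,y)\big).$$

The heuristic does not need to know $K$, and at stage $i$ it uses only distances within $C_{i-1}\cup C_i$.

Step 1 makes at most $|C_i|^2$ calls to a polynomial-time algorithm, and the remaining work consists of polynomially many arithmetic operations. The numbers have polynomial size. Indeed, each stage introduces at most one further factor 2 in the denominators of $f_i$, and Lemmas 4.2 and 4.3 below give $0\le f_i\le\frac52w_i$. The running time is therefore polynomial, although its degree, inherited from [12], is large.

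## 4. Analysis of the competitive ratio

The proof of the upper bound rests on three lemmas. The first says that the paths of Step 1 incur an approximation error only on the length in excess of the tripod bound. We state it for general parameters, for use in Section 5.

**Lemma 4.1.** *Every admissible pair satisfies $\sigma(a,b)\le L(a,b)$. If Step 1 is run with parameters $\beta>\alpha$ and $k\ge3$, and if $\beta-1\le\lambda(1-2/k)$, then*

$$P(a,b)+\lambda\,\sigma(a,b)\le(1+\lambda)\,L(a,b). \tag{1}$$

*In particular, the parameters of Section 3 give (1) with $\lambda=2/3$.*

**Proof.** For a cluster with one node, all three quantities are zero. Otherwise abbreviate them as $P$, $\sigma$ and $L$. Let $\tau$ be the tripod chosen in Step 1, let $\mathcal F$ be its family of balls, and let $R$ be a shortest Hamiltonian $a$–$b$ path. We write $\int$ for $\sum_j\int_0^{r_j}dt$.

Let $N(j,t)$ be the number of edges of $R$ that cross $B_j(t)$. Let $N_0(j,t)$ be 1 if this ball separates $a$ and $b$, and 2 otherwise. Since $R$ visits both the ball and its complement, $N\ge N_0$. By Property 2.1(b),

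$$\int N_0=p_\tau-d_\tau(a,b)=\sigma .$$

Split $\int N=\Lambda+\Gamma$, where $\Lambda$ comes from the light balls ($N\le k$) and $\Gamma$ from the others. By Property 2.1(b) and (c), an edge $(u,v)$ of $R$ contributes $d_\tau(u,v)\le d(u,v)$ to $\int N$. Only edges of $R(\mathcal F,k)$ contribute to $\Lambda$. Hence

$$\sigma\le\Lambda+\Gamma\le L,\qquad \Lambda\le\mathrm{cost}(R(\mathcal F,k)).$$

A ball that is not light has $N_0\le2\le 2N/k$. Therefore

$$\sigma\le\Lambda+\tfrac2k\Gamma\le\Lambda+\tfrac2k(L-\Lambda),$$

that is, $(1-\frac2k)(L-\Lambda)\le L-\sigma$. Theorem 2.2 now gives

$$P-L\le(\beta-1)(L-\Lambda)\le\lambda\big(1-\tfrac2k\big)(L-\Lambda)\le\lambda(L-\sigma),$$

which is (1). For the last assertion, note that $\frac85-1=\frac23(1-\frac2{20})$. ∎

Let $A_i$ be the distance traveled by the heuristic up to the end of stage $i$, with $A_0=0$.

**Lemma 4.2.** *For all $i$ and all $y\in C_i$,*

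$$A_i+d(x_i,y)+\tfrac23f_i(y)\le\tfrac53w_i(y).$$

**Proof.** We use induction on $i$. For $i=0$ both sides are zero. For $i\ge1$, let $z$ and $a$ attain the minimum that defines $w_i(y)$. By Step 2 and the triangle inequality,

$$g(y)\le d(x_{i-1},z)+d(z,a)+P(a,y),\qquad m(y)\le f_{i-1}(z)+d(z,a)+\sigma(a,y).$$

The induction hypothesis at $z$, together with (1) for $\lambda=2/3$, yields

$$A_{i-1}+g(y)+\tfrac23m(y)\le\tfrac53\big(w_{i-1}(z)+d(z,a)+L(a,y)\big)=\tfrac53w_i(y). \tag{2}$$

By Step 4 and the choice of $x_i$ in Step 3,

$$g(x_i)+d(x_i,y)+\tfrac23f_i(y)=g(x_i)+\tfrac13m(x_i)+\tfrac13m(y)\le g(y)+\tfrac23m(y).$$

Since $A_i=A_{i-1}+g(x_i)$, the claim follows from (2). ∎

It remains to show that the savings are never negative. The induction needs a stronger statement, about two nodes at a time. These two nodes and the exit point $x_i$ form the tripod that we use.

**Lemma 4.3.** *For all $i$ and all $y,y'\in C_i$, possibly equal,*

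$$f_i(y)+f_i(y')\ge d(y,y').$$

*In particular, $f_i\ge0$.*

**Proof.** The case $i=0$ is trivial. Let $i\ge1$, write $b=x_i$, and consider the tripod $\tau=(b,y,y')$ with radii $r_1,r_2,r_3$.

For $v\in\{b,y,y'\}$, let $z_v$ and $a_v$ attain the minimum that defines $m(v)$, and put $e_v=f_{i-1}(z_v)+d(z_v,a_v)$. By the definition of $\sigma$,

$$m(v)\ge e_v+p_\tau-d_\tau(a_v,v). \tag{3}$$

Write $a=a_b$. By the induction hypothesis and Property 2.1(c),

$$e_v+e_b\ge d(a_v,z_v)+d(z_v,z_b)+d(z_b,a)\ge d(a_v,a)\ge d_\tau(a_v,a).$$

Add (3) for $v$ and for $b$, and use $d_\tau(a_v,v)\le d_\tau(a_v,a)+d_\tau(a,v)$. This gives

$$m(v)+m(b)\ge2p_\tau-d_\tau(a,v)-d_\tau(a,b). \tag{4}$$

By Property 2.1(d),

$$\begin{aligned}
2d_\tau(a,b)+d_\tau(a,y)+d_\tau(a,y')&=2r_1+r_2+r_3+2h_2(a)+2h_3(a)\\
&\le2r_1+3r_2+3r_3 .
\end{aligned}$$

Now add (4) for $v=y$ and for $v=y'$. Since $4p_\tau=8(r_1+r_2+r_3)$, we obtain

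$$\begin{aligned}
m(y)+m(y')+2m(b)&\ge6r_1+5r_2+5r_3\\
&=3d(b,y)+3d(b,y')+2d(y,y').
\end{aligned}$$

By Step 4, this says that $2f_i(y)+2f_i(y')\ge2d(y,y')$. ∎

The upper bound follows at once.

**Theorem 4.4.** *The online OCTSP heuristic is a deterministic polynomial-time 5/3-competitive algorithm for the metric OCTSP, and for the metric OCTSPP with a prescribed starting point.*

**Proof.** Choose $y\in C_K$ with $w_K(y)=\mathrm{OPT}$. By Lemmas 4.3 and 4.2,

$$A_K\le A_K+d(x_K,y)+\tfrac23f_K(y)\le\tfrac53\mathrm{OPT}.$$

Tours reduce to paths as in Section 2, and the running time was bounded in Section 3. ∎

The next theorem shows that no deterministic online algorithm does better.

**Theorem 4.5.** *No deterministic online algorithm for either problem is $\rho$-competitive with $\rho<5/3$. This holds even with unlimited computation and an additive constant in the guarantee.*

**Proof.** Take four locations $0,1,2,3$ on a cycle with edges of length 1, and use shortest path distances. The input consists of $T$ rounds of two clusters each.

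Suppose that a round begins with the vehicle at location $u$. The first cluster has one node at $u-1$ and one at $u+1$ (mod 4). The vehicle pays $1+2=3$ and ends at one of them. The second cluster is a single node at the other location, which costs a further 2. The next round begins there.

An offline vehicle serves the first cluster in the opposite order and pays only 3 for the round. So the online route has length at least $5T$, while $\mathrm{OPT}\le3T+2$, including the return to the depot. Let $T\to\infty$. ∎

Coinciding nodes are not essential here. One can add an arbitrarily small constant to the distance between every two distinct nodes.

**Remark 1.** Consider the greedy rule, which serves each cluster by a shortest path from the current position. Suppose that an optimal route enters $C_i$ at $a_i$ and leaves it at $y_i$. Greedy pays at most $d(x_{i-1},y_{i-1})+d(y_{i-1},a_i)+L(a_i,y_i)$ for $C_i$, and $d(x_i,y_i)\le L(a_i,y_i)$. So it is 2-competitive.

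With unfavorable ties it is no better. Take three locations at mutual distance 1, and let every cluster occupy the two locations where greedy is not. Greedy pays 2 per cluster. If it always ends where the offline vehicle stood before that cluster, the offline vehicle pays 1 for every cluster after the first.

**Remark 2.** If the starting point of the path is free, we may take a copy of any node of $C_1$ as the depot. The route then has length at most $\frac53(\mathrm{OPT}+\mathrm{diam}\,C_1)$. Some additive term is necessary. If $C_1$ has two nodes and $C_2$ is a single node at the location where the vehicle started, the ratio is 2.

## 5. Randomization and lookahead

The tripod bound can also pay for the uncertainty of a randomized algorithm. For a cluster $C$, let $s(C)$ be the minimum of $\sigma(a,b)$ over its admissible pairs. The next lemma provides a random exit point that is nearly as good as every fixed one.

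**Lemma 5.1.** *For every function $g:C\to\mathbb R$ there is a probability distribution $\nu$ on $C$, computable by linear programming, such that*

$$\mathbb E_{b\sim\nu}\,[\,g(b)+d(b,y)\,]\le g(y)+\tfrac12s(C)\qquad\text{for all }y\in C .$$

**Proof.** Consider the zero-sum game in which the minimizer picks $b$, the maximizer picks $y$, and the payoff is $g(b)+d(b,y)-g(y)$. If the maximizer uses a distribution $\pi$, the minimizer can reply with the same distribution. The expected payoff is then

$$\Delta(\pi)=\sum_{u,v}\pi(u)\pi(v)\,d(u,v).$$

By the minimax theorem, it suffices to show that $2\Delta(\pi)\le s(C)$ for every $\pi$.

Let $\pi$ maximize $\Delta$, and let $S$ be its support. By first-order optimality, $\sum_v\pi(v)d(u,v)$ is the same for all $u\in S$, and so it equals $\Delta(\pi)$. Take $v_1,v_2\in S$ at maximum distance. The $\pi$-average of $d(v_1,v)+d(v_2,v)$ is $2\Delta(\pi)$. Hence some $v_3\in S$ has $d(v_1,v_3)+d(v_2,v_3)\ge2\Delta(\pi)$.

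Let $\tau=(v_1,v_2,v_3)$. By Property 2.1(c), every admissible pair satisfies

$$\sigma(a,b)\ge p_\tau-d(v_1,v_2)=d(v_1,v_3)+d(v_2,v_3)\ge2\Delta(\pi).\qquad∎$$

We combine this lemma with planning over blocks that start at a random offset. That device is standard in online optimization with predictions; see Lin, Goel and Wierman [11].

**Theorem 5.2.** *Fix $\ell\ge0$. Consider the metric OCTSP, or the metric OCTSPP with a prescribed starting point, with lookahead $\ell$.*

(a) *For every constant $\lambda\ge1/(2\ell+2)$ there is a randomized $(1+\lambda)$-competitive algorithm. It runs in expected polynomial time if the metric TSP has a deterministic polynomial-time $\alpha$-approximation algorithm with $1<\alpha<1+\lambda$.*

(b) *No randomized algorithm has ratio below $1+1/(2\ell+3)$, and no deterministic algorithm has ratio below $1+2/(2\ell+3)$.*

**Proof.** (a) In each cluster compute paths that satisfy (1) for all admissible pairs. Shortest paths will do, since $\sigma\le L$. If $\alpha<1+\lambda$, choose $\beta$ strictly between $\alpha$ and $1+\lambda$, and then choose $k$ large enough for Lemma 4.1. This yields such paths in polynomial time.

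Draw $\theta$ uniformly from $\{0,\dots,\ell\}$, and call an index $j\ge1$ a *breakpoint* if $j\equiv\theta\pmod{\ell+1}$. Cut the sequence of clusters after every breakpoint. Each resulting block has at most $\ell+1$ clusters, so all of it is visible when its first cluster has to be served.

Consider a block $C_{i+1},\dots,C_j$, with the vehicle at $x_i$. For $y\in C_j$, let $g(y)$ be the length of a shortest route from $x_i$ through the block that ends at $y$ and uses one of the computed paths in each cluster. This is a shortest path computation.

If $j$ is a breakpoint, draw $x_j$ from the distribution of Lemma 5.1. Otherwise the input ends inside this block, and we let $x_j$ minimize $g$. In both cases follow the route of length $g(x_j)$. The distributions are rational and can be sampled exactly in expected polynomial time.

For the analysis, fix an optimal route that enters $C_t$ at $a_t$ and leaves it at $y_t$, with $y_0=0$. Put $c_t=d(y_{t-1},a_t)+P(a_t,y_t)$. In the block above,

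$$g(y_j)\le d(x_i,y_i)+\sum_{t=i+1}^jc_t .$$

If $j$ is a breakpoint, then conditionally on $\theta$ and on all earlier choices,

$$\mathbb E\,[\,g(x_j)+d(x_j,y_j)\,]\le d(x_i,y_i)+\sum_{t=i+1}^jc_t+\tfrac12s(C_j).$$

In a final block without a breakpoint, $g(x_j)\le g(y_j)$.

Sum over the blocks. The expected distances $d(x_j,y_j)$ telescope, and $d(x_0,y_0)=0$. Each index is a breakpoint with probability $1/(\ell+1)$. So the expected length of the route is at most

$$\sum_{t=1}^K\Big(c_t+\frac{s(C_t)}{2\ell+2}\Big)\le\sum_{t=1}^K\big(d(y_{t-1},a_t)+P(a_t,y_t)+\lambda\,\sigma(a_t,y_t)\big).$$

By (1), this is at most $(1+\lambda)\,\mathrm{OPT}$.

(b) Use the cycle of Theorem 4.5. A round that begins at $u$ now consists of $\ell+1$ copies of the cluster $\{u-1,u+1\}$, followed by a single node at one of these two locations. An offline vehicle pays $2\ell+3$ per round by orienting the first copy correctly. So $T$ rounds give $\mathrm{OPT}\le(2\ell+3)T+2$.

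The online vehicle pays 3 for the first copy, and it routes that copy before the single node is visible. Each further copy costs 2 if the vehicle ends it at the location opposite to where it stood, and 4 otherwise.

Let $v$ be the location that it would reach by paying 2 for each of the $\ell$ further copies. This location is determined by its route through the first copy. If the single node is not at $v$, then either some copy costs 4 or the single node costs 2. The round then costs at least $2\ell+5$, and in every case it costs at least $2\ell+3$.

Against a deterministic algorithm, always place the single node away from $v$. Against a randomized algorithm, place it by an independent fair coin in each round. The expected cost per round is then at least $2\ell+4$, so on some fixed input the expected cost is at least $(2\ell+4)T$. Let $T\to\infty$. ∎

By [10] we may take $\alpha<3/2$. Part (a) then gives ratio 3/2 in expected polynomial time without any lookahead, which by Theorem 4.5 no deterministic algorithm can match. With one cluster of lookahead it gives $\max\{5/4,\alpha+\varepsilon\}$ for every fixed $\varepsilon>0$. The OCTSP contains the TSP, so this equals the best offline ratio up to $\varepsilon$, as long as that ratio is at least 5/4.

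Two questions remain open. The exact randomized ratio is not determined: without lookahead we only place it between 4/3 and 3/2. We also do not know whether the deterministic bound $1+2/(2\ell+3)$, which is exact for $\ell=0$, is exact for $\ell\ge1$.

## References

[1] S. Anily, J. Bramel, A. Hertz, A 5/3-approximation algorithm for the clustered traveling salesman tour and path problems, Oper. Res. Lett. 24 (1999) 29–35.

[2] G. Ausiello, E. Feuerstein, S. Leonardi, L. Stougie, M. Talamo, Algorithms for the on-line travelling salesman, Algorithmica 29 (2001) 560–581.

[3] C. Bertram, Online metric TSP, Proc. ESA 2025; arXiv:2504.17716.

[4] A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, M. Minkoff, Approximation algorithms for orienteering and discounted-reward TSP, SIAM J. Comput. 37 (2007) 653–670.

[5] A. Borodin, N. Linial, M.E. Saks, An optimal on-line algorithm for metrical task system, J. ACM 39 (1992) 745–763.

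[6] W.R. Burley, Traversing layered graphs using the work function algorithm, J. Algorithms 20 (1996) 479–511.

[7] N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Report 388, GSIA, Carnegie Mellon University, 1976.

[8] M. Chrobak, L.L. Larmore, Generosity helps or an 11-competitive algorithm for three servers, J. Algorithms 16 (1994) 234–263.

[9] A.W.M. Dress, Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups, Adv. Math. 53 (1984) 321–402.

[10] A.R. Karlin, N. Klein, S. Oveis Gharan, A deterministic better-than-3/2 approximation algorithm for metric TSP, Proc. IPCO 2023.

[11] Y. Lin, G. Goel, A. Wierman, Online optimization with predictions and non-convex losses, Proc. ACM Meas. Anal. Comput. Syst. 4 (2020); arXiv:1911.03827.

[12] V. Traub, J. Vygen, R. Zenklusen, Reducing path TSP to TSP, SIAM J. Comput. 51 (2022); arXiv:1907.10376.

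[13] R. Zenklusen, A 1.5-approximation for path TSP, Proc. SODA 2019, 1539–1549.
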